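\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vga}{\boldsymbol{\gamma}}
\newcommand{\vbe}{\boldsymbol{\beta}}
\newcommand{\oS}{\overline{\boldsymbol{\Sigma}}}
\newcommand{\oc}{\overline{\mathbf{c}}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Bigstar}{\mathop{\bigstar}}
\newcommand{\pr}{\mathsf{PR}}
\newcommand{\fama}{\mathsf{FaMa}}
\newcommand{\city}{\mathsf{city}}
\newcommand{\country}{\mathsf{country}}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Reparameterizing Models under Functional Dependencies\\ using One Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
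\maketitle

\begin{abstract}
Training data drawn from a relational database usually satisfies functional dependencies. Abo Khamis, Ngo, Nguyen, Olteanu, and Schleich showed that ridge polynomial regression of any degree can be trained without the functionally determined features, provided the penalty is changed in an explicit way, and that the discarded parameters can then be recovered in closed form.

This article gives a short, self-contained proof of their theorem. The dependencies make the full feature vector a fixed linear image of the reduced one, and the new penalty follows from one application of Pythagoras' theorem. The proof needs neither elimination of parameter blocks nor stationarity conditions. It also covers continuous determined features and arbitrary loss functions, and it yields the companion theorem on factorization machines.
\end{abstract}

\section{Introduction}

A dataset obtained by joining relations says many things twice. Once a tuple names a city, its country is fixed; once it names a product, so are the product's type and color. A regression model over such data spends parameters on the redundant features, and a polynomial model also spends parameters on all their interactions. Deleting these features does not change which predictions the model can make on the data. It does change the trained model, because the ridge penalty depends on how an effect is spread over the parameters.

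Abo Khamis, Ngo, Nguyen, Olteanu, and Schleich~\cite{PODS,TODS} determined the penalty that compensates for the deletion exactly. Their main theorem~\cite[Theorem~5.1]{TODS} handles polynomial regression of every degree under any number of groups of simple functional dependencies (FDs). The simplest proof known to us is in~\cite[Appendix~E.2]{TODS} and is already a simplification of their first one. It solves for one block of parameters in terms of others, optimizes those out through their partial derivatives, and substitutes the solution back into the penalty.

\subsubsection*{Contributions}

We prove the theorem in two steps, working with the features before touching the parameters.

First, we collect the effect of all FDs on all monomials in a single matrix $\mv R$. The full feature vector $h$ and the reduced one $\overline h$ then satisfy $h=\mv R\overline h$, so the loss depends on the parameters $\vth$ only through $\vga=\mv R^\top\vth$.

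Second, we project $\vth$ onto the column space of $\mv R$. The projection has the same loss as $\vth$, and its squared length $\vga^\top(\mv R^\top\mv R)^{-1}\vga$ is the penalty in the theorem.

The theorem is due to the authors above, and projection is a classical tool in ridge regression. Our contribution is the proof obtained by bringing the two together. It invokes no result of~\cite{TODS}, and nothing else beyond elementary linear algebra.

\subsubsection*{Organization}

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:fd} starts with an example, states and proves the theorem (Section~\ref{sec:pr}), and continues with factorization machines, whose proof is in the appendix. Section~\ref{sec:related} traces the origin of the ideas used, and Section~\ref{sec:open} records what the argument leaves unanswered.

\section{Preliminaries}
\label{sec:prelim}

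Vectors and matrices are set in bold, and $[k]=\{1,\dots,k\}$. We write $\circ$ for the entrywise product and $\otimes$ for the Kronecker product, so a tensor product of column vectors is again a column vector. An empty tensor product is the scalar $1$. Comparing entries shows that
\begin{equation}
(\mv A\otimes\mv C)(\mv u\otimes\mv v)=\mv A\mv u\otimes\mv C\mv v.
\label{eq:mixed}
\end{equation}
If $\mv A$ and $\mv C$ have equally many columns, their \emph{Khatri-Rao product} $\mv A\star\mv C$ is the matrix whose $j$th column is the tensor product of their $j$th columns.

\section{Problem formulation}
\label{sec:problem}

We work in the setting of~\cite{TODS}. The training dataset $D$ is a finite nonempty collection of pairs $(\mv x,y)$, where $y$ is real and $\mv x=(\mv x_v)_{v\in V}$ has one component for each feature $v\in V$. If $v$ is \emph{continuous}, $\mv x_v$ is a scalar. If $v$ is \emph{categorical}, $\mv x_v$ is the standard unit vector that marks the tuple's category among the categories of $v$ occurring in $D$.

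Fix a degree $d\ge1$. An \emph{exponent tuple} over $W\subseteq V$ is a tuple $\mv a=(a_v)_{v\in W}$ of nonnegative integers with $\norm{\mv a}_1\le d$ and with $a_v\le 1$ for categorical $v$. Its monomial is $\mv x^{\otimes\mv a}=\bigotimes_{v\in W}\mv x_v^{\otimes a_v}$.

In the \emph{polynomial regression} model $\pr^d$ over $V$, the feature vector $h(\mv x)$ stacks the monomials of all exponent tuples over $V$. The parameter vector $\vth$ is divided into blocks in the same way. For a given $\lambda\ge0$, training minimizes
\begin{equation}
J(\vth)=\frac1{2|D|}\sum_{(\mv x,y)\in D}\bigl(\inner{\vth,h(\mv x)}-y\bigr)^2+\frac\lambda2\norm{\vth}_2^2 .
\label{eq:J}
\end{equation}

\section{FD-Aware Optimization by Projection}
\label{sec:fd}

\subsection{The main ideas on an example}

Take $d=2$ and just two features, with the FD $\city\to\country$. If the cities are Lyon, Paris, and Rome, then
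\[
\mv x_\country=\mv R_\country\,\mv x_\city,\qquad
\mv R_\country=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix}.
\]
Leave the constant term aside. Every remaining monomial is a function of the city, and any function of the city is linear in $\mv x_\city$: list its values as the columns of a matrix. This applies to the interaction term too, so
\[
\begin{bmatrix}\mv x_\city\\ \mv x_\country\\ \mv x_\city\otimes\mv x_\country\end{bmatrix}
=\mv R\,\mv x_\city,\qquad
\mv R=\begin{bmatrix}\mv I\\ \mv R_\country\\ \mv I\star\mv R_\country\end{bmatrix},\qquad
\mv B=\mv R^\top\mv R=\begin{bmatrix}3&1&0\\1&3&0\\0&0&3\end{bmatrix}.
\]
The eleven parameters $\vth$ therefore influence predictions only through the three numbers $\vga=\mv R^\top\vth$. Among all $\vth$ with the same $\vga$, the penalty favors the shortest. This is the one in the column space of $\mv R$, namely $\mv R\mv B^{-1}\vga$, and its squared length is $\inner{\mv B^{-1}\vga,\vga}$. The general case differs only in having more blocks.

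\subsection{Groups of functional dependencies}
\label{sec:def}

We now introduce the objects that appear in the statement of the theorem. They are taken from~\cite{TODS}, with lighter subscripts.

\begin{defn}
\emph{Groups of simple FDs} are disjoint sets of features $G_i=\{f_i\}\cup S_i$, $i\in[k]$, such that $f_i\notin S_i$ is categorical and the FD $f_i\to S_i$ holds in $D$.
\end{defn}

For $c\in G_i$, let $\mv R_c$ be the matrix whose $j$th column is the value of $\mv x_c$ when $f_i$ takes its $j$th category. Thus $\mv R_{f_i}=\mv I$, and $\mv x_c=\mv R_c\mv x_{f_i}$ on $D$. Put $G=\bigcup_iG_i$, $\overline G=V-G$, $F=\{f_1,\dots,f_k\}$, and $F_T=\{f_i\mid i\in T\}$ for $T\subseteq[k]$. We order tensor factors with $\overline G$ first, followed by $G_1,\dots,G_k$. This merely permutes the coordinates of $h$ and $\vth$ alike.

We write an exponent tuple over $V$ as a pair $(\mv a,U)$, where $\mv a$ is its restriction to $\overline G$ and $U$ collects the features of $G$ in the monomial. When all of $G$ is categorical, as in the proof in~\cite{TODS}, $U$ is a subset of $G$. We also allow continuous features in $S_i$. These may repeat in $U$, and then $|U|$ and products over $U$ or $U\cap G_i$ count multiplicities. Let $\calU(T,q)$ consist of those $U$ with $|U|\le d-q$ that meet $G_i$ exactly when $i\in T$.

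The \emph{reduced model} is $\pr^d$ over $\overline G\cup F$. Its feature vector $\overline h$ and its parameter vector $\vga$ have one block for each pair $(\mv a,T)$ with $\norm{\mv a}_1+|T|\le d$. For $U\in\calU(T,\norm{\mv a}_1)$, the monomials of the two models read
\begin{equation}
h_{\mv a,U}(\mv x)=\mv x^{\otimes\mv a}\otimes\bigotimes_{i\in T}\ \bigotimes_{c\in U\cap G_i}\mv x_c,
\qquad
\overline h_{\mv a,T}(\mv x)=\mv x^{\otimes\mv a}\otimes\bigotimes_{i\in T}\mv x_{f_i}.
\label{eq:monomials}
\end{equation}
Each index $(\mv a,U)$ belongs in this way to exactly one index $(\mv a,T)$, since $U$ determines $T$ and $|T|\le|U|$. With $\mv I_{\mv a}$ the identity matrix of the dimension of $\mv x^{\otimes\mv a}$, define
\begin{equation}
\mv R_{\mv a,U}=\mv I_{\mv a}\otimes\bigotimes_{i\in T}\ \Bigstar_{c\in U\cap G_i}\mv R_c,
\qquad
\mv B_{\mv a,T}=\sum_{U\in\calU(T,\norm{\mv a}_1)}\mv R_{\mv a,U}^\top\mv R_{\mv a,U}.
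\label{eq:RB}
\end{equation}
The data enter the reduced loss through the aggregates
\begin{equation}
\oS=\frac1{|D|}\sum_{(\mv x,y)\in D}\overline h(\mv x)\overline h(\mv x)^\top,\qquad
\oc=\frac1{|D|}\sum_{(\mv x,y)\in D}y\,\overline h(\mv x),\qquad
s_Y=\frac1{|D|}\sum_{(\mv x,y)\in D}y^2.
\label{eq:agg}
\end{equation}

Our $\vth_{\mv a,U}$ and $\vga_{\mv a,T}$ are written $\vth_{(\mv a_{\overline G},\mv 1_{U|G})}$ and $\vga_{(\mv a_{\overline G},\mv 1_{F_T|F})}$ in~\cite{TODS}. That article lists the case $T=\emptyset$ separately. Here it is included: $\calU(\emptyset,q)=\{\emptyset\}$ and $\mv R_{\mv a,\emptyset}=\mv B_{\mv a,\emptyset}=\mv I_{\mv a}$, so the formulas below give $\vga_{\mv a,\emptyset}=\vth_{\mv a,\emptyset}$ with penalty $\norm{\vga_{\mv a,\emptyset}}_2^2$.

\subsection{Polynomial regression}
\label{sec:pr}

\begin{thm}[{\cite[Theorem~5.1]{TODS}, with its recovery formula}]
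\label{thm:pr}
Consider the $\pr^d$ model under $k$ groups of simple FDs, and the reparameterization
\begin{equation}
\vga_{\mv a,T}=\sum_{U\in\calU(T,\norm{\mv a}_1)}\mv R_{\mv a,U}^\top\vth_{\mv a,U}.
\label{eq:down}
\end{equation}
Each $\mv B_{\mv a,T}$ is positive definite, and minimizing $J$ is equivalent to minimizing
\[
\overline J(\vga)=\frac12\vga^\top\oS\vga-\inner{\vga,\oc}+\frac\lambda2\Omega(\vga),
\qquad
\Omega(\vga)=\sum_{(\mv a,T)}\inner{\mv B_{\mv a,T}^{-1}\vga_{\mv a,T},\vga_{\mv a,T}}.
\]
Precisely, $\inf J=\inf\overline J+s_Y/2$, the map~\eqref{eq:down} sends minimizers of $J$ to minimizers of $\overline J$, and the map
\begin{equation}
\vth_{\mv a,U}=\mv R_{\mv a,U}\mv B_{\mv a,T}^{-1}\vga_{\mv a,T},\qquad U\in\calU(T,\norm{\mv a}_1),
\label{eq:up}
\end{equation}
sends minimizers of $\overline J$ to minimizers of $J$. If $\lambda>0$, the two maps are mutually inverse on minimizers.
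\end{thm}

\begin{proof}
\emph{Step 1: one matrix.}
Let $\mv R$ be the block matrix whose block row $(\mv a,U)$ holds $\mv R_{\mv a,U}$ in the block column $(\mv a,T)$ to which it belongs, and zeros elsewhere. For a tuple of $D$, multiplication by the unit vector $\mv x_{f_i}$ selects a column, so
\[
\Bigl(\Bigstar_{c\in U\cap G_i}\mv R_c\Bigr)\mv x_{f_i}
=\bigotimes_{c\in U\cap G_i}\mv R_c\mv x_{f_i}
=\bigotimes_{c\in U\cap G_i}\mv x_c\qquad(i\in T).
\]
By~\eqref{eq:mixed} and~\eqref{eq:monomials}, this gives $\mv R_{\mv a,U}\overline h_{\mv a,T}(\mv x)=h_{\mv a,U}(\mv x)$. That is, $h(\mv x)=\mv R\overline h(\mv x)$ on $D$.

No block row of $\mv R$ has two nonzero blocks, so $\mv B=\mv R^\top\mv R$ is block diagonal, with blocks $\mv B_{\mv a,T}$. These are positive definite, because every summand in~\eqref{eq:RB} is positive semidefinite and the one with $U=F_T$ is the identity. Hence~\eqref{eq:down} says $\vga=\mv R^\top\vth$, \eqref{eq:up} says $\vth=\mv R\mv B^{-1}\vga$, and $\Omega(\vga)=\inner{\mv B^{-1}\vga,\vga}$.

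\emph{Step 2: one projection.}
Fix any $\vga$ and put $\hat\vth=\mv R\mv B^{-1}\vga$. Then
\[
\mv R^\top\hat\vth=\vga
\qquad\text{and}\qquad
\norm{\hat\vth}_2^2=\langle\mv B^{-1}\vga,\mv R^\top\hat\vth\rangle=\Omega(\vga).
\]
Let $\vth$ be any vector with $\mv R^\top\vth=\vga$. The difference $\vth-\hat\vth$ is orthogonal to the columns of $\mv R$, hence to $\hat\vth$. By Pythagoras' theorem,
\begin{equation}
\norm{\vth}_2^2=\Omega(\vga)+\norm{\vth-\hat\vth}_2^2.
\label{eq:pyth}
\end{equation}
Also $\inner{\vth,h(\mv x)}=\langle\vth,\mv R\overline h(\mv x)\rangle=\langle\vga,\overline h(\mv x)\rangle$ on $D$. Inserting both facts in~\eqref{eq:J} and expanding the square, we get
\begin{equation}
J(\vth)=\overline J(\vga)+\frac{s_Y}2+\frac\lambda2\norm{\vth-\hat\vth}_2^2.
\label{eq:key}
\end{equation}
So the least value of $J$ on $\{\vth\mid\mv R^\top\vth=\vga\}$ is $\overline J(\vga)+s_Y/2$. It is attained at $\hat\vth$, and only there if $\lambda>0$. These sets partition the parameter space, so minimizing over $\vga$ gives all the claims.
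\end{proof}

The gradient formula that accompanies the theorem in~\cite{TODS} can be read off as well. Since $\mv B^{-1}$ is symmetric, $\frac12\nabla\Omega(\vga)=\mv B^{-1}\vga$, which has the blocks $\mv B_{\mv a,T}^{-1}\vga_{\mv a,T}$.

\subsection{Factorization machines}
\label{sec:fama}

The degree-$2$, rank-$r$ factorization machine $\fama^2_r$ over $V$ has \emph{linear parameters} $\theta_0$ and $\vth_w$, and \emph{factors} $\vth_w^{(\ell)}$, for $w\in V$ and $\ell\in[r]$. Its objective $J$ is~\eqref{eq:J} with the prediction $\inner{\vth,h(\mv x)}$ replaced by
\begin{equation}
\inner{g(\vth),h(\mv x)}=\theta_0+\sum_{w\in V}\inner{\vth_w,\mv x_w}
+\sum_{\{v,w\}\in\binom V2}\Bigl\langle\sum_{\ell\in[r]}\vth_v^{(\ell)}\otimes\vth_w^{(\ell)},\ \mv x_v\otimes\mv x_w\Bigr\rangle .
\label{eq:fama}
\end{equation}
Here $g$ stacks the coefficients and $h$ the monomials on the right. In this subsection, $\overline g$ and $\overline h$ are the same maps for the machine over $\overline G\cup F$, and $\oS$ and $\oc$ are given by~\eqref{eq:agg} for this $\overline h$. Let
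\[
\mv B_i=\sum_{c\in G_i}\mv R_c^\top\mv R_c,\qquad
\vbe_i=\sum_{\ell\in[r]}\ \sum_{\{c,t\}\in\binom{G_i}2}(\mv R_c^\top\vth_c^{(\ell)})\circ(\mv R_t^\top\vth_t^{(\ell)}).
\]
We obtain $\vga$ from $\vth$ by dropping the linear parameters of the features in each $S_i$, setting
\begin{equation}
\vga_{f_i}=\vbe_i+\sum_{c\in G_i}\mv R_c^\top\vth_c,\qquad
\vga_{f_i}^{(\ell)}=\sum_{c\in G_i}\mv R_c^\top\vth_c^{(\ell)},
\label{eq:famadown}
\end{equation}
and copying all other parameters. On the factors this change of variables is invertible:
\begin{equation}
\vth_w^{(\ell)}=\vga_w^{(\ell)}\quad(w\notin F),\qquad
\vth_{f_i}^{(\ell)}=\vga_{f_i}^{(\ell)}-\sum_{c\in S_i}\mv R_c^\top\vga_c^{(\ell)}.
\label{eq:factors}
\end{equation}
We may therefore regard $\vbe_i$ as a function of $\vga$.

\begin{thm}[{\cite[Theorem~5.2]{TODS}, with its recovery formula}]
\label{thm:fama}
For the $\fama^2_r$ model under $k$ groups of simple FDs, minimizing $J$ is equivalent, in the sense of Theorem~\ref{thm:pr}, to minimizing
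$\overline J(\vga)=\frac12\overline g(\vga)^\top\oS\,\overline g(\vga)-\inner{\overline g(\vga),\oc}+\frac\lambda2\Omega(\vga)$, where
\begin{align*}
\Omega(\vga)={}&\gamma_0^2+\sum_{w\in\overline G}\norm{\vga_w}_2^2
+\sum_{i\in[k]}\inner{\mv B_i^{-1}(\vga_{f_i}-\vbe_i),\vga_{f_i}-\vbe_i}\\
&+\sum_{\ell\in[r]}\sum_{w\in V-F}\norm{\vga_w^{(\ell)}}_2^2
+\sum_{\ell\in[r]}\sum_{i\in[k]}\Bigl\lVert\vga_{f_i}^{(\ell)}-\sum_{c\in S_i}\mv R_c^\top\vga_c^{(\ell)}\Bigr\rVert_2^2 .
\end{align*}
The factors are recovered by~\eqref{eq:factors}. The linear parameters are recovered by $\theta_0=\gamma_0$, by $\vth_w=\vga_w$ for $w\in\overline G$, and by $\vth_c=\mv R_c\mv B_i^{-1}(\vga_{f_i}-\vbe_i)$ for $c\in G_i$.
\end{thm}

Appendix~\ref{app:fama} derives this from the case $d=1$ of~\eqref{eq:pyth}.

\subsection{Discussion}

\subsubsection*{What the projection replaces}

The proof in~\cite[Appendix~E.2]{TODS} has four stages. It rewrites the prediction through a chain of nested tensor sums. It then singles out the blocks with $U=F_T$ and expresses the penalty in a mixture of old and new parameters. Next it differentiates in the remaining old blocks and solves the resulting linear system. Finally it substitutes the solution and simplifies the sum of squared norms.

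Step~1 keeps the tensor identity behind the first stage, but applies it to a single monomial, with no parameters or sums attached. The other three stages are replaced by~\eqref{eq:pyth}. This also explains the form of the theorem: the matrices $\mv B_{\mv a,T}$, which come out of the linear system in~\cite{TODS}, are the diagonal blocks of the Gram matrix of $\mv R$.

\subsubsection*{Other loss functions}

The square loss was used only to write the reduced loss in terms of~\eqref{eq:agg}. For any real-valued loss $\mathcal L$, Step~2 shows that $\sum_{D}\mathcal L(\inner{\vth,h(\mv x)},y)+\frac\lambda2\norm{\vth}_2^2$ exceeds $\sum_{D}\mathcal L(\langle\vga,\overline h(\mv x)\rangle,y)+\frac\lambda2\Omega(\vga)$ by exactly $\frac\lambda2\norm{\vth-\hat\vth}_2^2$. The penalty and recovery map of Theorem~\ref{thm:pr} thus serve for logistic and hinge losses as well, and for nonconvex ones.

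\section{Related work}
\label{sec:related}

Two lines of work meet in this article. The first is reparameterization under FDs, which was introduced in~\cite{PODS} and developed in~\cite{TODS}. The report on the AC/DC system~\cite{ACDC} explains the case of linear regression with one FD, again by setting a partial derivative to zero, and the overviews~\cite{Borg,Tutorial} place the result in the wider context of learning over relational data. Both theorems above, the matrices $\mv R_c$, and the use of Khatri-Rao products for interactions within a group come from~\cite{PODS,TODS}. In its treatment of principal component analysis, \cite[Section~5.5]{TODS} also writes the raw feature vector as one matrix times the reduced vector. Step~1 does the same for monomials of every degree.

The second line is the geometry of quadratic penalties. Discarding the component of the parameters that is orthogonal to the data is the standard proof of the representer theorem, as in Sch\"olkopf, Herbrich, and Smola~\cite{SHS}. Hastie and Tibshirani~\cite{HT} use this principle to fit quadratically penalized linear models in the span of the training points and then map the solution back; see also~\cite[Section~6]{Hastie}. That $\mv R\mv B^{-1}\vga$ is the shortest solution of $\mv R^\top\vth=\vga$ is the minimum-norm property of the pseudoinverse~\cite{Penrose}. Step~2 is this classical argument, written out in full. Its subspace is spanned by the columns of $\mv R$ and not by the training points, so it can be built from the FDs alone.

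\section{Open Problems}
\label{sec:open}

The effect of FDs on other penalties, such as the $\ell_1$-norm, is raised as a question in~\cite{TODS}. Step~1 does not involve the penalty, so a penalty $P$ reduces to $\inf\{P(\vth)\mid\mv R^\top\vth=\vga\}$. Step~2 is Euclidean, however, and does not tell us how to evaluate this quantity cheaply for other norms.

The same article conjectures that the reduced objective may be easier for gradient methods to optimize. Identity~\eqref{eq:key} relates the two objectives at every point, but we make no claim about rates of convergence.

\appendix

\section{Deferred details from Section~\ref{sec:fama}}
\label{app:fama}

\begin{proof}[Proof of Theorem~\ref{thm:fama}]
Let $\vga$ be the image of an arbitrary $\vth$. We first check that the two machines agree on each tuple of $D$. Put $z_v^{(\ell)}=\langle\vth_v^{(\ell)},\mv x_v\rangle$, so that the quadratic part of~\eqref{eq:fama} is $\sum_\ell\sum_{\{v,w\}}z_v^{(\ell)}z_w^{(\ell)}$. Partition $V$ into the groups $G_i$ and the singletons of $\overline G$. Each class contains exactly one feature $u\in\overline G\cup F$, and by~\eqref{eq:famadown} the sum of $z_v^{(\ell)}$ over that class is $\langle\vga_u^{(\ell)},\mv x_u\rangle$. By distributivity, the pairs $\{v,w\}$ from different classes add up to the quadratic part of the reduced machine.

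The pairs inside $G_i$ add up to $\inner{\vbe_i,\mv x_{f_i}}$, because for $c\in G_i$ the number $z_c^{(\ell)}$ is the entry of $\mv R_c^\top\vth_c^{(\ell)}$ selected by $\mv x_{f_i}$. Together with the linear terms of $G_i$, they give $\inner{\vga_{f_i},\mv x_{f_i}}$. The constant and the other linear terms are unchanged. Hence $\inner{g(\vth),h(\mv x)}=\langle\overline g(\vga),\overline h(\mv x)\rangle$.

We turn to the penalty. By~\eqref{eq:factors}, the second line of $\Omega(\vga)$ is the squared norm of the factors of $\vth$. Apply~\eqref{eq:pyth} with $d=1$ to the linear parameters of $\vth$. Their image under $\mv R^\top$ has the blocks $\gamma_0$, $\vga_w$ for $w\in\overline G$, and $\vga_{f_i}-\vbe_i$ for $i\in[k]$. The corresponding blocks of $\mv B$ are $1$, $\mv I$, and $\mv B_i$. This accounts for the first line of $\Omega(\vga)$, and we obtain
\[
J(\vth)=\overline J(\vga)+\frac{s_Y}2+\frac\lambda2\sum_{i\in[k]}\sum_{c\in G_i}\bigl\lVert\vth_c-\mv R_c\mv B_i^{-1}(\vga_{f_i}-\vbe_i)\bigr\rVert_2^2 .
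\]
For every $\vga$, the recovery formulas define a preimage of $\vga$, since $\sum_{c\in G_i}\mv R_c^\top\mv R_c\mv B_i^{-1}=\mv I$. It is the only preimage at which the last term's double sum vanishes. Minimizing first over the preimages of $\vga$ and then over $\vga$ proves the theorem.
\end{proof}

\end{document}
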